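# On the Leading Constant in the Strong Complexity of Random Quantum States on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong complexity of a quantum state is the number of gates needed to tell it apart from the maximally mixed state. Shaya, Holmes, Hirche and Angrisani showed that it is at least of order $2^n/\log n$ for random $n$-qubit states from the unitary, symplectic and orthogonal groups. We study how far this bound can be improved for nearest-neighbour circuits on a line, followed by a threshold test. The gates may be any fixed finite universal set that generates its own inverses. At fixed advantage $1-\delta$, typical unitary and symplectic states have strong complexity $(1+o(1))L(1-\delta)2^n/h$, and no state needs more. Here $L$ is the optimal function in Pinsker's inequality, and $h>0$ is the growth rate of the number of nearly orthogonal circuits, which we prove exists. Preparation to fidelity $1-\delta$ obeys the same formula with $\ln(1/\delta)$ in place of $L(1-\delta)$. Neither ancillas nor a spectral gap are needed. For real gate sets, with one ancilla supplying the imaginary unit, the same formulas hold and typical orthogonal states cost asymptotically half as much. For complex gate sets we determine the orthogonal cost up to a factor of two.

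## 1 Introduction

Circuit complexity is a common language for quantum computing, many-body dynamics and holography. Much of what is known about it comes from counting: there are few short circuits and many states, so a typical state is complex. Brandão, Chemissany, Hunter-Jones, Kueng and Preskill [2] applied this reasoning to *strong state complexity*, the size of the smallest measurement circuit that distinguishes a state from the maximally mixed state with a prescribed advantage.

Shaya, Holmes, Hirche and Angrisani [1] extended the argument to the groups $SU(D)$, $Sp(D/2)$ and $SO(D)$, where $D=2^n$. For circuits on a line over a finite gate set $\mathsf G$, their Theorem 3(i) bounds the probability that $r$ gates achieve advantage $1-1/D-\delta$ by
$$5D(n+1)^r|\mathsf G|^r\exp\big(-(D-2)(1-\delta)^2/32\big).\tag{1}$$
The threshold is $r\simeq D/\log n$ for all three groups. A lower bound alone leaves open whether this is the true scale, how the cost depends on the advantage, and whether the three groups really have the same complexity.

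In this work we sharpen the counting argument and construct circuits that attain it. The true scale is $D$. For unitary and symplectic states, and for orthogonal states measured with real gates, we obtain the leading constant. It is a large-deviation exponent of the ensemble divided by a number $h$ that depends only on the gate set and measures the information carried by one gate. In ratios of complexities $h$ cancels. With real gates and one suitable ancilla, the orthogonal, symplectic and unitary complexities are in the asymptotic ratio $1:2:2$. By contrast, random real and complex states cannot be told apart from $o(\sqrt D)$ copies [3].

**Related works.** The classical model for our result is Lupanov's theorem that Shannon's counting bound for Boolean circuits is asymptotically exact [4]. For state preparation without ancillas, the textbook lower bound at constant error is $\Omega(2^n/\log n)$ [5]. Compiling the exact synthesis of Ref. [6] gate by gate gives $2^n\,\mathrm{poly}(n)$ gates.

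The closest result we know is due to Rosenthal [7]. He proved that the optimal size for error $\varepsilon\ge 2^{-\mathrm{poly}(n)}$ is $\Theta(2^n\log(1/\varepsilon)/n)$, using a suitable gate set, all-to-all connectivity and exponentially many ancillas. The order of the optimal $T$-count is known for states [8] and, together with the total gate count, for unitaries [9]. Zhang et al. [10] removed the overhead of compiling into Clifford+$T$ by using ancillas and adaptive measurements. These results hold up to constant factors and concern synthesis. In fixed dimension, a spectral gap gives the optimal dependence on the error [11], and special arithmetic one-qubit gate sets meet the counting bound for most targets [12]. To our knowledge, the order of the typical strong complexity on a line was not known.

Several of our ingredients have precedents. Splitting the domain into blocks and choosing the best test in each is how De, Trevisan and Tulsiani [13] obtain classical distinguishers of size $O(\eta^22^n)$ and advantage $\eta$. Scrambling with a design before making such choices appears in Refs. [14, 7]. Many small greedy steps are known to attain the Gaussian rate–distortion function [15], and concatenating codes whose rates tend to one gives constant overhead in fault tolerance [16]. Controlling a unitary by swapping registers goes back to Kitaev [17]. Our count of circuits is the usual count of heaps [18], and our tail bound follows the computation in Ref. [19].

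**Overview of results and proof ideas.** A counting bound must treat two circuits as different even when they are exponentially close, because small errors add up over exponentially many gates. A construction needs circuits that are nearly orthogonal. Theorem 1 shows that both kinds of families grow at the same positive rate $h$. The proof concatenates families of circuits through direct sums and tensor products. The Solovay–Kitaev theorem is needed only for the gates joining the pieces, and the resulting losses are summable. Theorem 2 combines this rate with a sharp tail bound to give the lower bound.

Theorem 3 gives the matching construction. To bias one qubit, we repeatedly increase the overlap between the two halves of the state and then rotate that qubit. The overlap comes from choosing, in each of many blocks, the best member of a nearly orthogonal family. Each chosen circuit is run once, with no added control and no uncomputation, so no constant factor is lost. Each round lowers the logarithm of a $2\times2$ determinant at the rate that the lower bound permits. The chain rule for relative entropy then extends the construction to arbitrary threshold tests.

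**Organization of the paper.** Section 2 fixes the model. Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 Framework

**Notation and ensembles.** For $G\in\{SU(D),Sp(D/2),SO(D)\}$, let $\mathcal S_G$ be the law of $U|0^n\rangle$ for Haar-random $U\in G$. The first two groups act transitively on the unit sphere of $\mathbb C^D$, and the third on that of $\mathbb R^D$. Hence $\mathcal S_G$ is uniform on the sphere of a real space of dimension $\beta_GD$, where
$$\beta_{SU}=\beta_{Sp}=2,\qquad \beta_{SO}=1.$$
We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector. For $m$-qubit operators we put $\langle U,V\rangle=2^{-m}\operatorname{Tr}(U^\dagger V)$.

**Gate sets.** Fix a finite set $\mathsf G\subset U(4)$. A *circuit* is a sequence of gates from $\mathsf G$, each applied to a pair $(i,i+1)$ of qubits on a line. A one-qubit gate $g$ is listed as $g\otimes I$ and $I\otimes g$. We call $\mathsf G$ *admissible* if the inverse of each gate is, up to a phase, a product of gates, and one of the following holds.

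- $\mathsf G$ is *complex universal*: its four-qubit circuits are dense in $U(16)$ up to phases. An example is $\{H,T,\mathrm{CNOT}\}$.
- $\mathsf G$ is *real universal*: its gates are real and its four-qubit circuits are dense in $SO(16)$. An example is CNOT in both orientations together with $R_y(\pm1)$.

The Solovay–Kitaev theorem holds in every compact connected semisimple Lie group [20]: a finite inverse-closed dense generating set approximates any element within $2^{-t}$ by a word of length $\mathrm{poly}(t)$. Apply it in $PU(16)$ or $SO(16)$, and move qubits together with approximate swaps. This gives an integer $c=c(\mathsf G)\ge1$ with the following property.

> **(SK)** On a line of $w\ge4$ qubits and for $t\ge1$, any element of $SO(16)$ acting on four of the qubits can be approximated within $2^{-t}$, up to a phase, by at most $(w+t)^c$ gates. If $\mathsf G$ is complex universal, the same holds for $U(16)$.

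This covers every real gate on at most three qubits, since tensoring with the identity makes its determinant one. We fix an integer $\kappa\ge3c+3$.

**Strong state complexity.** The $n$ input qubits may be followed on the line by at most $n$ ancillas, whose number and state are fixed in advance. A measurement in $\mathsf M_r$ applies at most $r$ gates and reads all qubits in the computational basis. It accepts if the outcome, read as a binary integer with the first qubit most significant, is below a chosen threshold. We identify it with its accepting POVM element on $\mathbb C^D$.

**Definition 1** (see [2, 1]). The *strong complexity* $\mathcal C_\delta(\psi)$ is the least $r$ such that some $M\in\mathsf M_r$ satisfies
$$\big|\langle\psi|M|\psi\rangle-\operatorname{Tr}M/D\big|\ge1-1/D-\delta.$$
The *preparation complexity* $\mathcal P_\delta(\psi)$ is the least size of a circuit that, applied to $|0^n\rangle$ and the ancillas, leaves the first $n$ qubits in a state $\varrho$ with $\langle\psi|\varrho|\psi\rangle\ge1-\delta$.

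The count in Ref. [1] allows $O(D)$ decision rules per circuit, and thresholds are our concrete choice of such a family. Some restriction is necessary. With an arbitrary rule, even the empty circuit has constant advantage, because typical Born distributions are far from uniform [1].

**The Pinsker function.** Let $\mathrm{KL}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. For $0\le\eta<1$ define
$$L(\eta)=\min_{0\le p\le1-\eta}\mathrm{KL}(p\,\|\,p+\eta).$$
This is the optimal function in Pinsker's inequality [21]. That inequality and the choice $p=0$ give
$$2\eta^2\le L(\eta)\le\ln\tfrac1{1-\eta}.\tag{2}$$

**Codes of circuits.** An *$(m,\epsilon)$-code* is a set $\mathcal F$ of $m$-qubit circuits, each with at most $m^\kappa$ gates, such that $|\langle U,V\rangle|\le1-\epsilon$ for distinct members $U,V$. Its *rate* is $m^{-\kappa}\ln|\mathcal F|$. Let $h(m,\epsilon)$ be the largest rate of such a code. Let $Z(m,r)$ be the number of distinct unitaries, up to phase, given by $m$-qubit circuits with at most $r$ gates.

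## 3 Main theorems

**The capacity of a gate set.** The first theorem says that counting circuits at exponentially fine resolution gives the same rate as counting nearly orthogonal circuits.

**Theorem 1 (Capacity).** *Let $\mathsf G$ be admissible.*

**(i)** *There is a number $h$ with $0<h\le\ln(4|\mathsf G|)$ such that*
$$\lim_{m\to\infty}h(m,2^{-8m})=\lim_{m\to\infty}h(m,1-1/m)=h.$$

**(ii)** *Suppose also that four-qubit circuits implement NOT, SWAP and controlled-SWAP exactly up to phase, as for $\{H,T,\mathrm{CNOT}\}$. Then $h=\lim_{m\to\infty}m^{-\kappa}\ln Z(m,m^\kappa)$.*

We call $h$ the *capacity* of $\mathsf G$. For Clifford+$T$ it is the growth rate of the number of distinct unitaries.

**Matching bounds on state complexity.** The next two theorems use the same range of parameters,
$$D^{-1/4}\le\delta\le1-D^{-1/4}.\tag{3}$$
For large $n$ it contains any fixed $\delta\in(0,1)$.

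**Theorem 2 (Lower bound).** *Let $\mathsf G$ be admissible and fix $\gamma\in(0,1)$. For all sufficiently large $n$, all $\delta$ in (3), each of the three groups, and any fixed state of at most $n$ ancillas, a state $\psi\sim\mathcal S_G$ satisfies*
$$\mathcal C_\delta(\psi)\ge(1-\gamma)\frac{\beta_GD}{2h}L(1-\delta),\qquad \mathcal P_\delta(\psi)\ge(1-\gamma)\frac{\beta_GD}{2h}\ln\frac1\delta,$$
*except with probability at most $2\exp(-\gamma(1-\delta)^2D/2)$.*

The proof also gives an explicit counterpart of (1). Without ancillas, for all $n\ge2$ and $0<\delta<1-1/D$,
$$\Pr[\mathcal C_\delta(\psi)\le r]\le4D(D+1)(4|\mathsf G|)^r\exp\Big(-\frac{\beta_GD}{2}L(1-\delta-1/D)\Big).\tag{4}$$

Our main result is that Theorem 2 cannot be improved in the following cases. The construction works for every state.

**Theorem 3 (Upper bound).** *Let $\mathsf G$ be admissible and fix $\gamma>0$. For all sufficiently large $n$ and all $\delta$ in (3), the bounds*
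$$\mathcal C_\delta(\psi)\le(1+\gamma)\frac{\beta D}{2h}L(1-\delta),\qquad \mathcal P_\delta(\psi)\le(1+\gamma)\frac{\beta D}{2h}\ln\frac1\delta$$
*hold in each of these cases:*

**(a)** *$\mathsf G$ is complex universal, there are no ancillas, $\psi$ is any unit vector in $\mathbb C^D$, and $\beta=2$.*

**(b)** *$\mathsf G$ is real universal, there is one ancilla in the state $|{+i}\rangle=(|0\rangle+i|1\rangle)/\sqrt2$, $\psi$ is any unit vector in $\mathbb C^D$, and $\beta=2$.*

**(c)** *$\mathsf G$ is real universal, there are no ancillas, $\psi$ is any unit vector in $\mathbb R^D$, and $\beta=1$.*

Extra ancillas can be left idle, so the two theorems combine as follows.

**Corollary 1.** *Let $\mathsf G$ be admissible, let $\delta$ satisfy (3), and let $\psi\sim\mathcal S_G$. With probability $1-o(1)$, both*
$$\frac{h\,\mathcal C_\delta(\psi)}{D\,L(1-\delta)}\qquad\text{and}\qquad\frac{h\,\mathcal P_\delta(\psi)}{D\ln(1/\delta)}$$
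*are within $o(1)$ of the following values.*

| Model | $SO(D)$ | $Sp(D/2)$ | $SU(D)$ |
|---|---|---|---|
| Complex universal gates | a value in $[\frac12,1]$ | $1$ | $1$ |
| Real universal gates, with the ancilla of case (b) | $\frac12$ | $1$ | $1$ |

In particular, $h$ does not depend on the choice of $\kappa$.

**Distinguishing versus preparing.** In the five sharp entries of the table, the ratio of strong complexity to preparation complexity is asymptotically $L(1-\delta)/\ln(1/\delta)$, whatever the gate set. This ratio tends to one as $\delta\to0$, is about $0.77$ at $\delta=1/2$, and tends to zero as $\delta\to1$. Since $L(\eta)\sim2\eta^2$ for small $\eta$, the best advantage that $r$ gates achieve against a typical state in these cases is
$$(1+o(1))\sqrt{\frac{hr}{\beta_GD}}\qquad\text{for }\sqrt D\ll r\ll D.$$

## 4 Discussion and future work

On a line, the bound of Ref. [1] can be raised by a factor of order $\log n$ and no further. The three groups share the same order of complexity, in agreement with that work. The leading constant refines the comparison: symplectic states match unitary states, while orthogonal states are half as complex when the gates are real.

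We have not determined the constant for orthogonal states with complex gates. The gain of a factor two in our construction requires the state to stay real, and a code of full rate may consist of complex circuits. We do not know whether the ratio depends on the gate set, and its value for Clifford+$T$ is open.

We also have no closed form for $h$. Our results are asymptotic, and we make no claim about the classical time needed to find the circuits. Two further questions are the corresponding constant for $k$-designs, and the cost of beating the advantage of the empty circuit when arbitrary decision rules are free.

## A Proofs

### A.1 Preliminaries

Implied constants may depend on $\mathsf G$ and $\kappa$. Besides (SK), we use three known results.

**Designs** [22, Theorems 1.1, 1.2 and 2.11]. Let $s$ be large, $k\ge1$ and $0<\varepsilon<1/2$. There is a random $s$-qubit circuit $W$ of $\mathrm{poly}(sk)\log(1/\varepsilon)$ one- and two-qubit gates such that $\mathbb E\,W^{\otimes k}\otimes\overline W^{\otimes k}$ is within $\varepsilon$, in operator norm, of its Haar average over $SU(2^s)$. The same holds for $SO(2^s)$ with real gates. Lower orders are included, because $W\otimes\overline W$ fixes the maximally entangled vector.

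**Exact synthesis** [6]. Any unit vector on $s$ qubits can be mapped to $|0^s\rangle$, up to a phase, by $O(2^s)$ CNOTs and one-qubit gates. For a real vector, the one-qubit gates can be real rotations.

**Gaussian comparison** (Sudakov–Fernique, see [23]). Let $g$ be a standard Gaussian vector, and let $e_1,\dots,e_N$ have pairwise distances at least $\sqrt2\,\theta$. Then $\mathbb E\max_i\langle e_i,g\rangle\ge\theta\mu_N$, where $\mu_N=(1+o(1))\sqrt{2\ln N}$ is the expected maximum of $N$ independent standard normal variables.

We also need that $L$ is stable under small shifts. It is convex, because relative entropy is jointly convex, and it is nondecreasing since $L\ge0=L(0)$. By (2), its slope on $[0,1-\delta/2]$ is at most $L(1-\delta/4)/(\delta/4)\le(4/\delta)\ln(4/\delta)$. In the range (3), this is $O(nD^{1/4})$, whereas $L(1-\delta)\ge2D^{-1/2}$. Also $\ln(1/\delta)\ge D^{-1/4}$. Hence, uniformly in (3),
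$$L(1-\delta+O(1/D))=(1+o(1))L(1-\delta),\qquad \ln\tfrac1{\delta+O(1/D)}=(1+o(1))\ln\tfrac1\delta.\tag{5}$$

**Lemma 1 (Counting).** $Z(m,r)\le2^{m+1}(4|\mathsf G|)^r$.

*Proof.* Let $i_1,\dots,i_t$ be the positions of the gates of a circuit. Among all orderings obtained by exchanging consecutive gates on disjoint qubits, take one whose position sequence is lexicographically least. Then $i_{s+1}\ge i_s-1$ for all $s$. The numbers $i_s+2s$ are therefore strictly increasing and lie in $[1,m+2t]$, which leaves at most $2^{m+2t}$ position sequences. Multiply by $|\mathsf G|^t$ and sum over $t\le r$. ∎

The next lemma selects among many circuits while running each only once.

**Lemma 2 (Multiplexer).** *Let $U_y$, for $y\in\{0,1\}^\ell$, be $m$-qubit circuits. Arrange $m$-qubit registers $A_j$ and address qubits $y_j$ in the order $A_0,y_1,A_1,\dots,y_\ell,A_\ell$. Using each $U_y$ once on $A_0$, and fewer than $4m2^\ell$ controlled swaps of qubits, one can implement*
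$$X=\sum_y|y\rangle\langle y|\otimes(U_y)_{A_\ell}\otimes E_y,$$
*where the $E_y$ are unitaries on $A_0\cdots A_{\ell-1}$. Each controlled swap lies within $2m+1$ consecutive qubits.*

*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. For $b\in\{0,1\}$, let $X_b$ be the multiplexer for the circuits $U_{y'b}$ with $y'\in\{0,1\}^{\ell-1}$. Let $S_b$ exchange $A_{\ell-1}$ and $A_\ell$ when $y_\ell=b$. On address $(y',y_\ell)$, the operator $S_bX_bS_b$ applies $U_{y'b}$ to $A_\ell$ if $y_\ell=b$, and to $A_{\ell-1}$ otherwise. Its remaining tensor factor acts on $A_0\cdots A_{\ell-2}$. Thus $X=S_1X_1S_1S_0X_0S_0$ has the required form. In total it uses $4(2^\ell-1)$ exchanges of registers. ∎

The last preliminary is a standard moment-matching estimate, which we prove in the form we need.

**Lemma 3 (Moment matching).** *Let $K$ be large and $k=2K^6$. Let $\xi,\xi'$ be random vectors in $\mathbb R^K$ whose mixed moments of degree at most $k$ differ by at most $2^{-5k}$. Suppose $\mathbb E(\xi_i')^k\le k^{k/2}$ for all $i$. Then $|\mathbb Ef(\xi)-\mathbb Ef(\xi')|=O(1/K)$ for every $1$-Lipschitz function $f$.*

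*Proof.* Assume $f(0)=0$, and put $\lambda=4\sqrt k$, $j=k/K$ and $\Gamma=\lambda\sqrt K+1$. Jackson's operator on $[-\lambda,\lambda]$ is a linear contraction in the supremum norm. It returns polynomials of degree at most $j$ and has error $O(\lambda/j)$ on $1$-Lipschitz functions. Applying it in each variable gives a polynomial $P$ of total degree at most $k$ with
$$|f-P|=O(K\lambda/j)=O(1/K)\quad\text{and}\quad|P|\le\Gamma\qquad\text{on }[-\lambda,\lambda]^K.$$
Outside this cube, Chebyshev's extremal bound on the line through $0$ and $x$ gives $|P(x)|\le\Gamma(2\|x\|_\infty/\lambda)^k$. The same bound holds there for $|f(x)|$. Hence, everywhere,
$$|f(x)-P(x)|\le O(1/K)+2\Gamma\sum_i(2x_i/\lambda)^k.$$
Under either law, the last term has expectation at most $4\Gamma K2^{-k}$.

Finally, expand $P$ in products of Chebyshev polynomials in the variables $x_i/\lambda$. There are $(j+1)^K$ terms, each with a coefficient of modulus at most $2^K\Gamma$. The monomial coefficients of each product have absolute sum at most $3^k$. Those of $P$ therefore have absolute sum at most $12^k\Gamma$, and $|\mathbb EP(\xi)-\mathbb EP(\xi')|\le\Gamma(3/8)^k$. ∎

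### A.2 Proof of Theorem 1

**Lemma 4 (Concatenation).** *Let $m$ be sufficiently large, and let $\mathcal F$ be an $(m,\epsilon)$-code with $|\mathcal F|\ge2^{m/3}$. Suppose that*
$$\epsilon\ge2^{-8m}\qquad\text{and}\qquad m^7/\epsilon\le w\le2^{m^2}.$$
*Then there is a $(w,1-1/w)$-code $\mathcal F'$ with $|\mathcal F'|\ge2^{w/3}$ whose rate is at least $1-6/m$ times that of $\mathcal F$. Under the hypothesis of Theorem 1(ii), the conclusion holds for any $\epsilon>0$ and all $w$ that are large enough in terms of $m$ and $\epsilon$.*

*Proof.* Put
$$k=\Big\lceil\frac{4m\ln w}{\epsilon}\Big\rceil,\qquad J=\Big\lfloor\frac{w^\kappa}{km^\kappa(1+1/m)}\Big\rfloor,\qquad \ell=\lceil\log_2J\rceil.$$
The hypotheses give $k\le5m^3/\epsilon$ and $\ell\le\kappa m^2+1$. Therefore
$$k(\ell+1)(m+1)\le w\qquad\text{and}\qquad J\ge m.\tag{6}$$

Consider $k\times J$ arrays with entries in $\mathcal F$. A Hamming ball of radius $kJ/m$ contains at most $2^{kJ}|\mathcal F|^{kJ/m}$ arrays. Greedy selection gives a set $\mathcal A$ of arrays, any two differing in more than $kJ/m$ entries, with
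$$\ln|\mathcal A|\ge kJ\big((1-1/m)\ln|\mathcal F|-\ln2\big)\ge(1-4/m)\,kJ\ln|\mathcal F|.\tag{7}$$

Turn each row of an array into a multiplexer by Lemma 2, using the empty circuit at the unused addresses. Place the $k$ multiplexers side by side. By (6), they fit on $w$ qubits.

Each multiplexer has at most $8mJ$ controlled swaps. Approximate each of these within $2^{-m^3}$ by (SK), inside its window of $2m+1$ qubits. The error per multiplexer is at most $8mJ2^{-m^3}\le\epsilon/(8m)$. The added gates number at most $8mJ(2m+1+m^3)^c\le Jm^{\kappa-1}$ per multiplexer. So each array gives a circuit with at most $w^\kappa$ gates. Let $\mathcal F'$ be the set of these circuits.

Suppose two arrays differ in $d_i$ entries of row $i$. Their exact multiplexers for that row satisfy
$$|\langle X,X'\rangle|\le2^{-\ell}\sum_y|\langle U_y,U'_y\rangle|\le1-\frac{\epsilon d_i}{2J}.$$
Approximation adds at most $\epsilon/(4m)$. Overlaps multiply under tensor products, and $\sum_id_i>kJ/m$. The two circuits therefore have overlap at most
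$$\prod_{i=1}^k\Big(1-\frac{\epsilon d_i}{2J}+\frac\epsilon{4m}\Big)\le\exp\Big(-\frac{k\epsilon}{4m}\Big)\le\frac1w.$$

Since $J\ge m$, we have $w^\kappa\le kJm^\kappa(1+1/m)^2$. Together with (7), this proves the claim about the rate. That claim in turn gives $\ln|\mathcal F'|\ge(w/m)^\kappa\ge w$.

Under the hypothesis of Theorem 1(ii), each controlled swap is exact and costs $O(m)$ gates, whatever $\epsilon$ and $w$ are. Moreover, (6) holds for all large $w$, since $k$ and $\ell$ are $O_{m,\epsilon}(\ln w)$. The rest of the argument is unchanged. ∎

*Proof of Theorem 1.* Write $h^+(m)=h(m,2^{-8m})$ and $h^-(m)=h(m,1-1/m)$. By Lemma 1,
$$h^-(m)\le h^+(m)\le m^{-\kappa}\ln Z(m,m^\kappa)\le\ln(4|\mathsf G|)+o(1).\tag{8}$$
Choose a gate $g\in\mathsf G$ that is not a scalar. Applying $g$ or nothing to each of $\lfloor m/2\rfloor$ disjoint pairs gives circuits with pairwise overlaps at most $|\langle I,g\rangle|<1$. So for large $m$, a largest $(m,2^{-8m})$-code has at least $2^{m/3}$ members.

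Fix a large $m_0$ and start from such a code. Put $m_1=2^{9m_0}$ and $m_{i+1}=m_i^8$ for $i\ge1$. Lemma 4 successively produces $(m_i,1-1/m_i)$-codes for all $i\ge1$. Every $w\ge m_2$ lies in $[m_i^8,m_i^{64}]$ for some $i\ge1$, so one more application reaches $w$. Since $\sum_{i\ge0}6/m_i\le7/m_0$,
$$\liminf_{w\to\infty}h^-(w)\ge(1-7/m_0)\,h^+(m_0)>0.$$
Letting $m_0\to\infty$ gives $\liminf h^-\ge\limsup h^+$. With (8), this proves (i).

For (ii), take one circuit for each of the $Z(m,m^\kappa)$ unitaries. They form an $(m,\epsilon)$-code for some $\epsilon>0$. The last part of Lemma 4 gives $h\ge(1-6/m)m^{-\kappa}\ln Z(m,m^\kappa)$ for all large $m$. The opposite bound follows from (8). ∎

### A.3 Proof of Theorem 2

Write $\beta=\beta_G$.

**Lemma 5 (Tail bound).** *Let $0\le M\le I$ and $p=\operatorname{Tr}M/D$. For $p<q<1$ and $\psi\sim\mathcal S_G$,*
$$\Pr[\langle\psi|M|\psi\rangle\ge q]\le e^{-\beta D\,\mathrm{KL}(p\|q)/2}.$$
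*Consequently, $\Pr[|\langle\psi|M|\psi\rangle-p|\ge\eta]\le2e^{-\beta DL(\eta)/2}$ for $0<\eta<1$.*

*Proof.* We may assume $p>0$. As a quadratic form on $\mathbb R^{\beta D}$, the operator $M$ has eigenvalues $\lambda_i\in[0,1]$ with mean $p$. For $\beta=1$ these are the eigenvalues of $(M+\overline M)/2$. Writing $\psi$ as a normalized Gaussian vector, the event becomes $\sum_i(\lambda_i-q)g_i^2\ge0$. Put $t=\frac{q-p}{q(1-q)}$. Markov's inequality bounds the probability by
$$\mathbb E\exp\Big(\frac t2\sum_i(\lambda_i-q)g_i^2\Big)=\prod_i\big(1-t(\lambda_i-q)\big)^{-1/2}.$$
By concavity, for $\lambda\in[0,1]$,
$$\ln(1-t(\lambda-q))\ge\lambda\ln\frac pq+(1-\lambda)\ln\frac{1-p}{1-q}.$$
Summing over $i$ proves the first claim. For the second, apply the first to $M$ and $I-M$, noting that a threshold $q\ge1$ with $q>p$ is reached with probability zero. ∎

A union bound over the circuits of Lemma 1 and the $D+1$ thresholds now gives (4).

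*Proof of Theorem 2.* Let $w\in[n,2n]$ be the total number of qubits, and let $\mathcal F$ be a largest $(w,2^{-8w})$-code. By maximality, every circuit $U$ with at most $w^\kappa$ gates has $|\langle U,V\rangle|>1-2^{-8w}$ for some $V\in\mathcal F$. The Hilbert–Schmidt norm dominates the operator norm, so
$$\min_\theta\|U-e^{i\theta}V\|\le(2^{w+1}2^{-8w})^{1/2}\le D^{-3}.$$

Let $r\le D^2/4$. Cut a circuit with at most $r$ gates into $\lceil r/w^\kappa\rceil$ pieces of at most $w^\kappa$ gates, and replace each by a nearby member of $\mathcal F$. The total error is at most $1/(4D)$, so any advantage or fidelity changes by at most $1/D$. By Theorem 1, at most $\exp((h+o(1))(r+w^\kappa))$ circuits arise in this way.

There are at most $D^2+1$ thresholds. Lemma 5 gives
$$\Pr[\mathcal C_\delta(\psi)\le r]\le2(D^2+1)\exp\Big((h+o(1))(r+w^\kappa)-\frac{\beta D}2L(1-\delta-2/D)\Big).$$
Take $r=\lfloor(1-\gamma)\beta DL(1-\delta)/(2h)\rfloor$, which is $O(nD)$. Since $DL(1-\delta)\ge2\sqrt D$ dominates every polynomial in $n$, equation (5) bounds the right-hand side by
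$$\exp\big(-(\gamma-o(1))\beta DL(1-\delta)/2\big)\le\exp(-\gamma(1-\delta)^2D/2).$$

For preparation, apply Lemma 5 with $M$ equal to the output state $\varrho$ of each replacement circuit. Here $p=1/D$ and $q=1-\delta-1/D$, and
$$\mathrm{KL}(p\|q)\ge(1-1/D)\ln\frac1{\delta+1/D}-O(n/D)=(1-o(1))\ln\frac1\delta.$$
The same union bound applies, and $\ln(1/\delta)\ge2(1-\delta)^2$ by (2). Adding the two failure probabilities completes the proof. ∎

### A.4 Proof of Theorem 3

Let $\mathbb F=\mathbb C$ in cases (a) and (b), and $\mathbb F=\mathbb R$ in case (c). An *ideal circuit* on the $n$ input qubits may use gates from $\mathsf G$ on neighbouring qubits. It may also use *auxiliary gates*, which are arbitrary unitaries over $\mathbb F$ on any three or fewer qubits. Its *cost* counts $1$ for each gate from $\mathsf G$ and $(5n)^c$ for each auxiliary gate.

An ideal circuit of cost $r\le D^2/4$ can be compiled into at most $r$ gates from $\mathsf G$, with error at most $1/(4D)$. To do so, apply (SK) with $t=3n$ to each auxiliary gate. In case (b), first replace an auxiliary gate $P+iQ$, with $P$ and $Q$ real, by
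$$P\otimes I+Q\otimes\Omega\in SO(16),\qquad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
where $\Omega$ acts on the ancilla. Since $\Omega|{+i}\rangle=i|{+i}\rangle$, this applies $P+iQ$ and leaves the ancilla unchanged.

It therefore suffices to construct ideal circuits. All estimates below are uniform in the states, the target probabilities and the number $s$ of qubits in use. Put
$$m=\lfloor n^{1/3}\rfloor,\qquad \ell=\lfloor\sqrt n\rfloor,\qquad J=2^\ell.$$
By Theorem 1, there is an $(m,1-1/m)$-code $\mathcal F$ with $\ln|\mathcal F|=(h+o(1))m^\kappa$.

**Lemma 6 (One round).** *Let $n/4\le s\le n$ and $d=2^{s-1}$. There is a number $\rho\in(0,1)$ with*
$$\rho^2=(1+o(1))\frac{2hJm^\kappa}{\beta d}$$
*and the following property. For all unit vectors $a,b\in\mathbb F^d$, some ideal circuit on $s$ consecutive qubits, of cost at most $(1+o(1))Jm^\kappa$, maps $|0\rangle a$ to $|0\rangle a'$ and $|1\rangle b$ to $|1\rangle b'$, where $\operatorname{Re}\langle a',b'\rangle\ge\rho$.*

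*Proof.* Call the first qubit the flag. Among the others, reserve the registers of Lemma 2 and one more $m$-qubit register $B$. This takes $O(n^{5/6})$ qubits. Write $Y$ for the address register, $A$ for $A_\ell$, and $S$ for the exchange of $A$ and $B$. The circuit has three steps.

1. Apply $W_0$ or $W_1$ to the other $s-1$ qubits, according to the flag.
2. Apply the multiplexer $X$ for circuits $U_y\in\mathcal F$, regardless of the flag.
3. Apply $S$ if the flag is $1$.

Then $a'=XW_0a$ and $b'=SXW_1b$. The unitaries $E_y$ cancel in $X^\dagger SX$, so
$$\langle a',b'\rangle=\sum_y\big\langle W_0a,\,(|y\rangle\langle y|\otimes O_{U_y})W_1b\big\rangle,\qquad O_U=(U^\dagger\otimes I)S(U\otimes I).\tag{9}$$
Each $O_U$ is a Hermitian unitary on $AB$. Since $S(UV^\dagger\otimes I)S=I\otimes UV^\dagger$,
$$\langle O_U,O_V\rangle=|\langle U,V\rangle|^2\le m^{-2}\qquad\text{for distinct }U,V\in\mathcal F.\tag{10}$$
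We now choose $W_0$, then $W_1$, and finally the $U_y$.

*Choice of $W_0$.* Let $\sigma$ be the reduced state of $W_0a$ on $YAB$, which has dimension $d_1=J4^m=2^{O(\sqrt n)}$. For Haar-random $W_0$, the mean of $\operatorname{Tr}\sigma^2$ is $(d_1+d/d_1)/(d+1)$ over $\mathbb C$ and $(d_1+d/d_1+1)/(d+2)$ over $\mathbb R$. A design of order $2$ and error $d^{-2}$ changes this mean by at most $1/d$. Some $W_0$ with $\mathrm{poly}(n)$ gates thus has $\operatorname{Tr}\sigma^2-1/d_1\le3d_1/d$. For this choice,
$$\|d_1\sigma-I\|\le(3d_1^3/d)^{1/2}\le m^{-2}.$$
Define
$$e_{y,U}=\sqrt J\,(|y\rangle\langle y|\otimes O_U)W_0a\in\mathbb F^d.$$
The inner product $\langle e_{y,U},e_{y,V}\rangle$ equals $J\operatorname{Tr}[\sigma(|y\rangle\langle y|\otimes O_UO_V)]$. The operator multiplying $\sigma$ has trace norm $d_1/J$, so this inner product is within $m^{-2}$ of $\langle O_U,O_V\rangle$. By (10),
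$$\|e_{y,U}\|\le2,\qquad \|e_{y,U}-e_{y,V}\|^2\ge2-6m^{-2}\quad(U\ne V).\tag{11}$$

*Choice of $W_1$.* Regard $\mathbb F^d$ as $\mathbb R^{\beta d}$ with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, and put
$$f_y(\phi)=\max_{U\in\mathcal F}\operatorname{Re}\langle e_{y,U},\phi\rangle.$$
This function is positively homogeneous of degree one, and a standard Gaussian vector has mean length at most $\sqrt{\beta d}$. For a uniform unit vector $\phi'$, Gaussian comparison and (11) therefore give
$$\sqrt{\beta d}\;\mathbb Ef_y(\phi')\ge\mu:=\sqrt{1-3m^{-2}}\,\mu_{|\mathcal F|}=(1+o(1))\sqrt{2hm^\kappa}.\tag{12}$$

We transfer this bound to a design. Put $K=16^m$ and $k=2K^6$. Draw $W_1$ from a design of order $k$ and error $D^{-6k}$, and multiply it by a uniformly random unit scalar of $\mathbb F$. This circuit has $2^{O(m)}$ gates. Let $\phi=W_1b$.

Fix $y$. The Hermitian operators on $AB$ form a real space of dimension $K$, so all the $e_{y,U}$ lie in a real subspace of dimension $K$. Choose a real orthonormal basis $v_1,\dots,v_K$ of it, and set
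$$\xi_i=\sqrt{\beta d}\,\operatorname{Re}\langle v_i,\phi\rangle,\qquad \xi_i'=\sqrt{\beta d}\,\operatorname{Re}\langle v_i,\phi'\rangle.$$
Expand a mixed moment of degree at most $k$ using $\operatorname{Re}z=(z+\bar z)/2$. For both vectors, the odd terms over $\mathbb R$ and the unbalanced terms over $\mathbb C$ have mean zero. The other terms are matrix elements, between unit vectors, of moment operators of order at most $k$. The moments of $\xi$ and $\xi'$ thus differ by at most $(\beta d)^{k/2}D^{-6k}\le2^{-5k}$. Also $\mathbb E(\xi_i')^k\le(k-1)!!\le k^{k/2}$.

By (11), $\sqrt{\beta d}\,f_y(\phi)$ is a $2$-Lipschitz function of $\xi$. Lemma 3 and (12) give $\sqrt{\beta d}\,\mathbb Ef_y(\phi)\ge\mu-1$ for every $y$, once $n$ is large. By linearity of expectation, a single $W_1$ satisfies
$$\frac1{\sqrt J}\sum_yf_y(W_1b)\ge\rho:=(\mu-1)\sqrt{\frac J{\beta d}}.$$

*Choice of the $U_y$.* For each $y$, let $U_y$ attain the maximum in $f_y(W_1b)$. Then (9) gives $\operatorname{Re}\langle a',b'\rangle\ge\rho$.

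The circuits $U_y$ cost at most $Jm^\kappa$ in total. Controlled versions of the gates of $W_0$ and $W_1$ are auxiliary gates, so there are $O(mJ)+2^{O(m)}=O(mJ)$ auxiliary gates in all. They cost $O(mJn^c)=O(Jm^{3c+1})=o(Jm^\kappa)$. ∎

**Lemma 7 (Biasing one qubit).** *Let $1\le s\le n$ and $0<u<1$. For every unit vector in $\mathbb F^{2^s}$, there is an ideal circuit on these $s$ qubits after which the first qubit reads $0$ with probability $u$. Its cost is at most*
$$(1+o(1))\frac{\beta2^s}{2h}\,\mathrm{KL}(\tfrac12\|u)+D^{1/4}\mathrm{poly}(n).$$

*Proof.* If $s<n/4$, use exact synthesis followed by one rotation.

Otherwise, write the current state as $\sqrt v\,|0\rangle a+\sqrt{1-v}\,|1\rangle b$ with unit vectors $a,b$, and apply Lemma 6. The real Gram matrix of $\sqrt v\,a'$ and $\sqrt{1-v}\,b'$ has trace one and determinant at most $v(1-v)(1-\rho^2)$. After a real rotation of the flag, the probability of reading $0$ is the quadratic form of this matrix at $(\cos\theta,\sin\theta)$. It can take any value between the two eigenvalues. In particular, it can take any value $v'\in[0,1]$ with
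$$v'(1-v')\ge v(1-v)(1-\rho^2).$$

Initially $v(1-v)\le1/4$. After $t\ge1$ rounds, we can therefore reach any $u$ with $4u(1-u)\ge(1-\rho^2)^t$. Since $\mathrm{KL}(\frac12\|u)=-\frac12\ln(4u(1-u))$, it suffices to take
$$t=1+\big\lfloor2\,\mathrm{KL}(\tfrac12\|u)/\rho^2\big\rfloor.$$
A round, including its rotation, costs at most $(1+o(1))Jm^\kappa=2^{O(\sqrt n)}$. Substituting the value of $\rho^2$ gives the bound. ∎

**Lemma 8 (Any threshold).** *Let $j\in\{1,\dots,D-1\}$, $p=j/D$ and $0<q<1$. For every unit vector $\psi\in\mathbb F^D$, there is an ideal circuit $V$ with $\sum_{x<j}|\langle x|V|\psi\rangle|^2=q$ and cost at most*
$$(1+o(1))\frac{\beta D}{2h}\,\mathrm{KL}(p\|q)+D^{1/3}.$$

*Proof.* Define a distribution $Q$ by $Q(x)=q/j$ for $x<j$ and $Q(x)=(1-q)/(D-j)$ otherwise. Let $j_1\cdots j_n$ be the binary expansion of $j$, and put
$$u_i=Q(x_i=0\mid x_1\cdots x_{i-1}=j_1\cdots j_{i-1})\in(0,1).$$

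At stage $i=1,\dots,n$, take the component of the current state whose first $i-1$ qubits read $j_1\cdots j_{i-1}$. It is nonzero by induction. Normalize it, and apply to qubits $i,\dots,n$ the circuit that Lemma 7 gives for this vector and the target $u_i$. This circuit is not controlled by the earlier qubits. It also acts on the other components, but it leaves the distribution of the first $i-1$ bits unchanged.

In the final state, every event $\{x_1\cdots x_i=j_1\cdots j_{i-1}b\}$ with $b\in\{0,1\}$ therefore has the same probability as under $Q$. The event $\{x<j\}$ is a disjoint union of such events, so its probability is $q$.

The relative entropy of the uniform distribution with respect to $Q$ is $\mathrm{KL}(p\|q)$. Expand it by the chain rule, whose terms are nonnegative, and keep those along the prefixes of $j$. This gives
$$\sum_{i=1}^n2^{-(i-1)}\,\mathrm{KL}(\tfrac12\|u_i)\le\mathrm{KL}(p\|q).$$
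Stage $i$ uses $s=n-i+1$ qubits, so summing the costs from Lemma 7 proves the claim. ∎

*Proof of Theorem 3.* For strong complexity, put $\eta=1-\delta+1/D$. Let $p_*$ attain the minimum defining $L(\eta)$, and set $q=p_*+\eta$. Then $q<1$, because $L(\eta)$ is finite. Choose $p=j/D$ in $(p_*,p_*+1/D]$. Since $p<q$, we have $\mathrm{KL}(p\|q)\le\mathrm{KL}(p_*\|q)=L(\eta)$.

The ideal circuit of Lemma 8 accepts $\psi$ with probability $q$ and the maximally mixed state with probability $p$. Its advantage is $q-p\ge1-\delta$. By (5), and because $DL(1-\delta)\ge2\sqrt D$, its cost is at most
$$(1+o(1))\frac{\beta D}{2h}L(1-\delta)=O(nD).$$
Compilation lowers the advantage by at most $1/D$, which Definition 1 allows.

For preparation, consider the adjoint gate set $\mathsf G^\dagger$. It is admissible and satisfies (SK) with the same $c$. Taking adjoints preserves circuit sizes and absolute overlaps, so it has the same capacity. Apply Lemma 8 to $\mathsf G^\dagger$ with $j=1$ and $q=1-\delta+1/D$. Since $1/D\le q$, equation (5) gives
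$$\mathrm{KL}(1/D\,\|\,q)\le\ln\frac1{1-q}=(1+o(1))\ln\frac1\delta.$$
The term $D^{1/3}$ is again negligible. The ideal circuit $V$ satisfies $|\langle\psi|V^\dagger|0^n\rangle|^2=q$. Compile it and take the adjoint. The result is a circuit over $\mathsf G$ of the claimed size that prepares $\psi$ with fidelity at least $q-1/D=1-\delta$. ∎
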